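# Tight Bounds for Primal-Dual Online Facility Location in Random and Adversarial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis proved that his primal-dual algorithm SNFL for Online Facility Location is $O(\log n)$-competitive and asked whether this bound can be improved. We determine how far it can be improved in general metric spaces. Our main construction shows that SNFL is not constant-competitive even if the facility costs are uniform and the demands arrive in random order. Its ratio in this case is $\Omega(\log\log n)$, and we prove a matching upper bound. If the costs are non-uniform or the order is adversarial, the ratio is $(2+o(1))\frac{\ln n}{\ln\ln n}$. Thus the unmodified algorithm is optimal up to a constant factor in adversarial order, but not in random order.

## 1 Introduction

An instance of metric Facility Location consists of a metric space, an opening cost for every point, and a multiset of demands. A solution opens some facilities and pays their opening costs plus the distance from each demand to its facility. In *Online Facility Location* [8], the demands are revealed one by one, and neither openings nor assignments can be undone.

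The primal-dual algorithm SNFL of Fotakis [3] follows a particularly natural rule. It waits until some new facility would save the demands seen so far more than it costs, and then opens the most profitable one. The rule is deterministic, has no parameters, and does not need the number $n$ of demands. We ask how good it is.

**Related Work.** Meyerson [8] introduced the problem and gave a randomized algorithm with a constant ratio in random order. For adversarial order, Fotakis [4] showed that the best possible ratio is $\Theta(\frac{\log n}{\log\log n})$ and attained it with an intricate deterministic algorithm. Anagnostopoulos et al. [1] gave a simpler $O(\log n)$-competitive algorithm for uniform costs in Euclidean spaces of fixed dimension.

For SNFL, Fotakis [3] proved a ratio of at most $4\log(n+1)+2$ and left open whether the true ratio is $\Theta(\log n)$. Nagarajan and Williamson [9] obtained a logarithmic bound by dual fitting and extended the algorithm to facility leasing. Azar, Panigrahi, and Touitou [2] showed that SNFL lacks a stronger property called subset competitiveness. We know of no earlier $o(\log n)$ bound for it.

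In random order with uniform costs, Kaplan, Naori, and Raz [7] proved that Meyerson's algorithm has ratio exactly 4 and that a variant has ratio 3. When $n$ is known, deterministic algorithms achieve 2.42 for uniform costs (Huang and Jiang [6]) and 4.2674 for non-uniform costs (Peng and Tang [11]). The result closest to our main construction is [7, Appendix B], which gives a constant lower bound on the random-order ratio of SNFL.

**Contribution.** We establish the following ratios for SNFL in general metric spaces.

| | Random order | Adversarial order |
|---|---|---|
| Uniform costs | $\Theta(\log\log n)$ | $(2+o(1))\frac{\ln n}{\ln\ln n}$ |
| Non-uniform costs | $(2+o(1))\frac{\ln n}{\ln\ln n}$ | $(2+o(1))\frac{\ln n}{\ln\ln n}$ |

To our knowledge, the first column contains the first super-constant lower bounds for SNFL in random order. The second column answers the question of [3]. The lower bounds concern this algorithm, not the problem itself.

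**Problem Definition and Notation.** We are given a finite metric space $(M,d)$ and a cost $f_z\ge0$ for each $z\in M$. The costs are *uniform* if they all have the same positive value. The *adversarial-order ratio* is the supremum of the algorithm's cost divided by the optimal cost, over all instances with at most $n$ demands. In the *random-order ratio*, the algorithm's cost is replaced by its expectation over a uniformly random permutation of the demands.

Round $t$ is the processing of the $t$-th demand. We write $B(z,r)$ for the set of all demands of the instance within distance $r$ of $z$. For a demand set $A$, $N_t(A)$ is the number of its members that arrive in the first $t$ rounds. We let $d(F,v)=\min_{w\in F}d(w,v)$, $d(\emptyset,v)=\infty$, $f(X)=\sum_{z\in X}f_z$, and $x\dot-y=\max\{x-y,0\}$. The logarithm $\log$ is binary.

**Organization.** Section 2 recalls the algorithm and states our theorems. Section 3 proves the lower bounds. Section 4 develops the tools for the upper bounds, which are applied to adversarial order in Section 5 and to random order in Section 6. Section 7 concludes.

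## 2 The Primal-Dual Algorithm

SNFL keeps a facility configuration $F$. The *potential* of a point $z$ is $p(z)=\sum_v[d(F,v)\dot-d(z,v)]$, summed over the demands seen so far. When a demand $u$ arrives, SNFL includes it in the potentials and finds a point $w$ maximizing $p(w)-f_w$. If the maximum is positive, $w$ opens. Then $u$ is assigned to the nearest facility. In the first round, where the potentials are infinite, the facility opens at a minimizer of $f_z+d(z,u)$. Ties are broken arbitrarily.

**Intuition.** With uniform costs and random order, SNFL sees a representative sample of a cluster and opens a facility at its median. One might expect this facility to be good enough for the rest of the input. However, distant demands also affect the choice and can pull the facility slightly off center. As the cluster grows, this error forces a second opening, which can be pulled off center again. The distant demands are expensive for the optimum too, so they must be shared among many clusters. This sharing can be sustained for $\Theta(\log\log n)$ stages.

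**Theorem 1.** *For uniform costs in general metric spaces, the random-order ratio of SNFL is $\Theta(\log\log n)$.*

**Theorem 2.** *For arbitrary costs and every arrival order, the cost of SNFL is at most $(2+o(1))\frac{\ln n}{\ln\ln n}$ times the optimal cost. A lower bound of $(2-o(1))\frac{\ln n}{\ln\ln n}$ holds on the line, both for non-uniform costs in random order and for uniform costs in adversarial order.*

### 2.1 Preliminaries

Fix an optimal solution $F^*$ in which every facility serves a demand, and call its facilities *centers*. Let $d_v^*=d(F^*,v)$, $\mathrm{Fac}^*=f(F^*)$, $\mathrm{Asg}^*=\sum_vd_v^*$, and $\mathrm{Opt}=\mathrm{Fac}^*+\mathrm{Asg}^*$. The algorithm's facility cost is denoted by $\mathrm{Fac}$.

With $F$ and $p$ taken just before $u$ arrives, let
$$\alpha_u=\min\Big\{d(F,u),\ \min_z\{f_z-p(z)+d(z,u)\}\Big\}.$$

**Lemma 1 ([3, Lemmas 1 and 3]).** *At the end of every round, $p(z)\le f_z$ for all $z$. If $u$ opens a facility $w$, then $\alpha_u=f_w-p(w)+d(w,u)$. Otherwise, $\alpha_u=d(F,u)$.*

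Consider the round of $u$, and let $F$ be the configuration at its start. The *credit* of $u$ in this round is $a_u=\alpha_u$, and the credit of an earlier demand $v$ is $a_v=d(F,v)$. The *load* of a point is $\ell(z)=\sum_v[a_v\dot-d(z,v)]$, where the sum includes $u$. By Lemma 1,
$$a_v\le d(F,v)\ \text{ for all }v,\qquad \ell(z)\le f_z\ \text{ for all }z,\qquad \ell(w)=f_w\ \text{ if $w$ opens.}\tag{1}$$

When $w$ opens, demand $v$ *pays* $a_v\dot-d(w,v)$ for it, and its credit becomes $\min\{a_v,d(w,v)\}$. To keep track of payments, we call a pair $(v,\sigma)$ with $0<\sigma\le\alpha_v$ a *coin*. The coin is *spent on $w$* if $d(w,v)<\sigma\le a_v$ in the round when $w$ opens. The *value* of a set of coins is its Lebesgue measure in $\sigma$, summed over $v$. No coin is spent twice, and the coins spent on $w$ have value $f_w$.

### 2.2 Outline of the Analysis

For the main lower bound, we build a weighted metric space in which every nearly greedy sequence of openings is wasteful (Lemma 2). In random order, SNFL follows such a sequence with constant probability (Lemma 3). Two examples on the line give the remaining lower bounds (Lemmas 4 and 5).

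For the upper bounds, it suffices to bound the facility cost (Lemma 6). We associate each facility with its nearest center and bound the payments that come from far away (Lemma 9). A facility paid for locally either brings the configuration much closer to its center, or certifies that all much closer points are more expensive (Lemma 10). This gives Theorem 2. In random order, we also group the facilities into $O(\log\log n)$ classes according to their progress, and show that each class costs $O(\mathrm{Opt})$ (Lemma 13).

## 3 Lower Bounds

### 3.1 Uniform Costs in Random Order

Fix an integer $h\ge1$. Let $D_0=1$ and, for $k=1,\dots,h$,
$$m_k=\frac{100}{D_{k-1}^2},\qquad D_k=\frac{D_{k-1}}{10m_k}.$$
Put $K=m_h$ and $U=1/D_h$. All these numbers are powers of 10. Every $m_k$ divides $K$, we have $U\ge10K$, and $\log_{10}U=\frac32(3^h-1)$.

For each $k\geq 1$, divide the indices $0,\dots,K-1$ into *$k$-blocks* of $m_k$ consecutive indices. The *rank* of $i$ in its $k$-block is $r_k(i)=i\bmod m_k$. Define
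$$x_{i,k}=3D_k-10\,r_{k+1}(i)D_{k+1}\quad(0\le k<h),\qquad x_{i,h}=3D_h.$$
Then $2D_k<x_{i,k}\le3D_k$.

**The points.** Each point $q$ has a weight $\nu(q)$.

- For each index $i$, there is a *star* $T_i$. It consists of a *target* $c_i$ of weight 1 and *sites* $w_{i,1},\dots,w_{i,h}$ of weight 0.
- Each $k$-block has $40/D_{k-1}$ *helpers of level $k$*. Each has weight $D_{k-1}/8$, so together they have weight 5.
- There is a *root* $o$, whose weight equals that of all other points together.

The number of helpers is $0.4K\sum_kD_{k-1}\le K/2$. Hence at most $2K$ points have positive weight. The total weight is $W=2K(1+5\sum_k1/m_k)\le3K$.

**The distances.** Within a star, $d(c_i,w_{i,k})=x_{i,k}$ and $d(w_{i,j},w_{i,k})=x_{i,j}+x_{i,k}$ for $j\neq k$. The root is at distance $x_{i,0}$ from every point of $T_i$. If $v$ is a helper of the $k$-block containing $i$, and $r=r_k(i)$, then for $z\in T_i$,
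$$d(v,z)=\begin{cases}4&\text{if }z=w_{i,j}\text{ with }j<k,\\ 4-(r+1)D_k&\text{if }z=w_{i,k},\\ 4-rD_k&\text{otherwise.}\end{cases}$$
All other pairs of distinct points are at distance 4.

We check that this is a metric. Two points not in a common star are at a distance in $[2,4]$, and each star is a tree metric of diameter less than 1. It remains to verify $|d(v,z)-d(v,z')|\le d(z,z')$ for a helper $v$ as above and distinct $z,z'\in T_i$. If one of these is $w_{i,j}$ with $j<k$, the left side is at most $m_kD_k\le x_{i,j}$. Otherwise it is zero unless one of them is $w_{i,k}$, in which case it is $D_k\le x_{i,k}$.

**The stages.** A *stage-$k$ configuration* consists of:

- the root and all sites $w_{i,j}$ with $j<k$;
- an arbitrary set of helpers of level less than $k$;
- in each $k$-block, the sites $w_{i,k}$ with $r_k(i)<\rho$, where the *progress* $\rho\in\{0,\dots,m_k\}$ may depend on the block.

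If a block has $\rho<m_k$, its site $w_{i,k}$ of rank $\rho$ is a *next site*. The configuration is *complete* if there is no next site. For $k<h$, a complete stage-$k$ configuration is an incomplete stage-$(k+1)$ configuration.

The *gain* of $z$ under a configuration $F$ is $G(z)=\sum_q\nu(q)[d(F,q)\dot-d(z,q)]$.

**Lemma 2.** *Under an incomplete stage-$k$ configuration, every point $z$ with $G(z)>\max G-D_k$ is a next site or a helper of level less than $k$.*

*Proof.* The distance of $c_i$ from $F$ is $x_{i,k}$ if $w_{i,k}$ is open, and $x_{i,k-1}$ otherwise. A level-$k$ helper whose block has progress $\rho$ is at distance $4-\rho D_k$ from $F$. Helpers of higher level are at distance 4.

Consider a star $T_i$. Let $r=r_k(i)$, and let $\rho$ be the progress of its $k$-block. Only $c_i$ and the helpers of blocks containing $i$ can contribute to gains in $T_i$. Those of level $j<k$ contribute nothing, because their nearest point in $T_i$ is the open site $w_{i,j}$. Those of level above $k$ contribute nothing to $w_{i,k}$, and to any other point they contribute at most
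$$\sum_{j>k}5m_jD_j=\frac12\sum_{j>k}D_{j-1}\le D_k.$$

Suppose that $r\ge\rho$. Then
$$G(w_{i,k})=x_{i,k-1}-x_{i,k}+5(r+1-\rho)D_k=3D_{k-1}-5(r+\rho-1)D_k-x_{i,k}.$$
By the first expression, a next site has gain at least $2D_{k-1}$. By the second, a site $w_{i,k}$ with $r>\rho$ falls short of the next site of its block by at least $4D_k$. Every other $z\in T_i$ satisfies
$$G(z)\le x_{i,k-1}+5(r-\rho)D_k+D_k\le G(w_{i,k})-D_k,$$
where we use $x_{i,k}\le3D_k$.

If $r<\rho$, the level-$k$ helpers contribute nothing, so all gains in $T_i$ are at most $x_{i,k}+D_k\le4D_k$. A helper of level at least $k$ gains only from its own weight, so its gain is at most $D_{k-1}/2$. The root has gain 0. These three bounds are all below $2D_{k-1}-D_k$. □

We now give every point the opening cost $f=4U^7$ and place $8U^8\nu(q)$ demands at each point $q$. These numbers are integers, and their sum is at most $3U^9$.

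**Lemma 3.** *On this instance in random order, the expected cost of SNFL is at least $\frac h6\mathrm{Opt}$.*

*Proof.* Opening all points of positive weight shows that $\mathrm{Opt}\le2Kf$.

Let $N_t(q)$ count the demands at $q$ among the first $t$. By Hoeffding's inequality for sampling without replacement [5], for each $t>U^7$ the bound
$$|N_t(q)/t-\nu(q)/W|\le U^{-3}\tag{2}$$
fails with probability at most $2e^{-2U}$. The probability that it fails for some $q$ and some $t>U^7$ is at most $2U^{10}e^{-2U}<1/6$. The first demand is at the root with probability $1/2$. Thus, with probability at least $1/3$, the first demand is at the root and (2) holds for all $q$ and all $t>U^7$. Assume this event.

The first round creates the stage-1 configuration $\{o\}$. Nothing opens in rounds $2,\dots,U^7$, since all potentials are at most $4t\le f$. In a later round $t$, the potentials compared by the algorithm satisfy
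$$\left|\frac Wt\,p(z)-G(z)\right|\le W\cdot2K\cdot4\cdot U^{-3}\le\frac{24K^2}{U^3}<\frac{D_h}{2}.$$
Any point that opens maximizes the potential, so its gain exceeds $\max G-D_h$. By Lemma 2, the algorithm stays in stage configurations until it completes stage $h$.

The run cannot end in an incomplete stage-$k$ configuration. Some target would then have $p(c_i)\ge8U^8\cdot2D_{k-1}>f$, contrary to Lemma 1. Hence all $Kh$ sites open, and the expected cost is at least $Khf/3$. □

The largest $h$ with $3U^9\le n$ is $\log_3\log n-O(1)$. This proves the lower bound of Theorem 1.

### 3.2 Two Examples on the Line

Let $n$ be large, $m=\lceil\ln n\rceil$, and $h=\lfloor\ln(n/4)/\ln m\rfloor$. Then $h=(1-o(1))\frac{\ln n}{\ln\ln n}$ and $h/m\to0$.

**Lemma 4.** *With non-uniform costs, SNFL can pay $(2-o(1))h\cdot\mathrm{Opt}$ on $n$ demands located at one point of the line. In particular, this happens in random order.*

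*Proof.* The points are $z_k=m^{-k}$ for $1\le k\le h$, and $z_{h+1}=0$. Point $z_k$ costs $1+4k/m\le2$. All demands are at 0, so $\mathrm{Opt}\le1+o(1)$.

Suppose that exactly $z_1,\dots,z_{k-1}$ are open at the start of round $t$, where $k\le h$. We claim that $tm^{-k}<4/m$. For $k=1$ this holds because $t=1$. For $k\ge2$, each earlier demand adds $(m-1)m^{-k}$ to $\ell(z_k)\le2$. Thus $tm^{-k}\le\frac2{m-1}+m^{-k}<\frac4m$.

For $j>k$, it follows that $\ell(z_j)\le\ell(z_k)+tm^{-k}<f_{z_j}$. By (1), only $z_k$ can open. Since $4m^{k-1}\le n$, the points $z_1,\dots,z_h$ all open in this order, in rounds $t_k<4m^{k-1}$.

For $k\ge2$, the credits in round $t_k$ are at most $m^{-(k-1)}$ and $\ell(z_k)\ge1$. Hence $t_k\ge m^{k-1}$. The demands strictly between rounds $t_{k-1}$ and $t_k$ therefore have assignment cost $(t_k-t_{k-1}-1)m^{-(k-1)}\ge1-5/m$. The total cost is at least $(2-5/m)(h-1)$. □

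The second example follows the pattern of the general lower bound in [4].

**Lemma 5.** *With uniform costs on the line, SNFL can pay $(2-o(1))h\cdot\mathrm{Opt}$ on a sequence of at most $n$ demands.*

*Proof.* The points $y_k=\sum_{j=1}^km^{-j}$, $0\le k\le h$, all cost 1. Phase $k$ consists of $m^k+1$ demands at $y_k$, for a total of at most $4m^h\le n$ demands.

Phase 0 opens $y_0$. Inductively, after $j$ demands of phase $k\ge1$ have been included in the potentials, the unique largest potential is $p(y_k)=jm^{-k}$. So the first $m^k$ demands pay $m^{-k}$ each, and the last one opens $y_k$. The total cost is $2h+1$. Opening only $y_h$ costs at most $1+\sum_{k<h}2m^k\cdot2m^{-k-1}=1+4h/m$. □

## 4 Basic Properties

The results of this section hold for arbitrary costs and every arrival order.

**Lemma 6.** *The cost of SNFL is at most $2\,\mathrm{Fac}+\mathrm{Opt}$.*

*Proof.* The assignment cost is at most $\sum_v\alpha_v$, the value of all coins. The spent coins have value $\mathrm{Fac}$. For the final configuration $F$, the unspent coins have value $\sum_vd(F,v)\le\mathrm{Asg}^*+\sum_{c\in F^*}p(c)\le\mathrm{Opt}$. □

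**Lemma 7.** *Let $s>0$ and $B=B(z,s/4)$. If a demand of $B$ has credit at least $s$ in round $t$, then $N_t(B)\le4f_z/s$. In particular, at most $4f_z/s$ demands $v\in B$ have $\alpha_v\ge s$.*

*Proof.* Let $v\in B$ have credit at least $s$, so that $d(F,v)\ge s$. Every demand of $B$ that arrived before round $t$ has credit at least $s/2$ and adds at least $s/4$ to $\ell(z)$. Demand $v$ adds at least $3s/4$, which also covers the share of the new demand. Hence $N_t(B)s/4\le f_z$. For the second claim, take the round of the last $v\in B$ with $\alpha_v\ge s$. □

As in the analysis of [4], we use the fact that groups of centers are isolated at most distance scales. The following form of this idea allows arbitrary costs. Let $\kappa(r)$ be the least cost of a subset of $F^*$ that has a member within distance $r$ of every center. The function $\kappa$ is non-increasing and takes values in $[0,\mathrm{Fac}^*]$.

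**Lemma 8.** *For $a,b>0$, there is a set $X\subseteq F^*$ with $f(X)\le2[\kappa(a)-\kappa(b+3a)]$ and the following property. Every center that has another center at a distance in $(2a,b]$ is within distance $a$ of $X$.*

*Proof.* Let $Y$ attain $\kappa(a)$. Join distinct members of $Y$ if their distance is at most $b+2a$, and let $X$ be the set of non-isolated vertices. Two centers at a distance in $(2a,b]$ have distinct and adjacent nearest points in $Y$, so $X$ has the stated property.

A maximal independent subset of $X$ and its complement in $X$ both dominate $X$, as observed by Ore [10]. Delete the more expensive of the two from $Y$. Every center is within distance $b+3a$ of the remaining set, so $\kappa(b+3a)\le\kappa(a)-f(X)/2$. □

For each facility $w$, fix a nearest center $c_w$, called its *anchor*, and let $x_w=d(w,c_w)$. A coin $(v,\sigma)$ spent on $w$ is *$\lambda$-remote* if $d(v,c_w)>\sigma/\lambda$. Let $R_w(\lambda)$ be the value of the $\lambda$-remote coins spent on $w$.

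**Lemma 9.** *For every $\lambda\ge2$, there are sets $X_i\subseteq F^*$, $i\in\mathbb Z$, with $\sum_if(X_i)=O(\log\lambda)\mathrm{Fac}^*$, such that every $\lambda$-remote coin $(v,\sigma)$ with $2^i<\sigma\le2^{i+1}$ satisfies*
$$\sigma\le8\lambda d_v^*\qquad\text{or}\qquad d(X_i,v)\le2^i/4.$$
*Moreover, $\sum_wR_w(\lambda)=O(\lambda)\mathrm{Opt}$.*

*Proof.* Take $X_i$ from Lemma 8 with $a=2^i/(4\lambda)$ and $b=5\cdot2^i$. Since $b+3a\le8\cdot2^i$, the costs telescope to at most $2(\lceil\log\lambda\rceil+5)\mathrm{Fac}^*$.

Suppose that the coin is spent on $w$ and $d_v^*<\sigma/(8\lambda)$. Let $c^*$ be a center nearest to $v$. Then
$$d(c_w,c^*)\ge d(c_w,v)-d_v^*>\frac{7\sigma}{8\lambda}>2a,\qquad d(c_w,c^*)\le2d(w,c^*)\le2(\sigma+d_v^*)\le b.$$
Therefore $d(X_i,v)\le a+d_v^*\le2^i/(2\lambda)\le2^i/4$.

Coins satisfying the first alternative have value at most $8\lambda\mathrm{Asg}^*$. For $y\in X_i$, Lemma 7 shows that the coins with $v\in B(y,2^i/4)$ and $2^i<\sigma\le2^{i+1}$ have value at most $4f_y$. Summing over $i$ and $y$ proves the last claim. □

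We now classify the facilities, ignoring those of zero cost. Fix a parameter $m\ge256$, and let $\lambda=8m$. A spent coin is *local* if it is not $\lambda$-remote. A facility $w$ is *subsidized* if $R_w(2)>f_w/\lambda$ or $R_w(\lambda)>f_w/2$. By Lemma 9, the subsidized facilities cost $O(m)\mathrm{Opt}$ in total.

For any other facility $w$, let $S_w$ be the set of demands $v$ that pay a positive amount for $w$ and satisfy $d(v,c_w)\le a_v/\lambda$ in that round. All local coins spent on $w$ belong to these demands, so they pay at least $f_w/2$. The *height* of $w$ is $H_w=\max_{v\in S_w}a_v>0$. We call $w$ *long* if $x_w\le H_w/m$, and *short* otherwise.

Applying (1) to a demand that attains the height gives
$$H_w\le2f_{c_w},\qquad d(w_0,c_w)\ge(1-1/\lambda)H_w\ \text{ for every facility $w_0$ opened before $w$.}\tag{3}$$
In particular, if $w$ and then $w'$ are long facilities with the same anchor,
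$$H_{w'}\le2x_w\le2H_w/m.\tag{4}$$
We drop the subscript $w$ when it is clear.

**Lemma 10.** *If $w$ is short, then $f_z\ge(1+1/\lambda)f_w$ for every $z$ with $d(z,c)\le x/4$.*

*Proof.* We compare $\ell(z)$ with $\ell(w)=f_w$ in the round when $w$ opens. A demand $v\in S_w$ has $d(v,c)\le H/\lambda<x/8$. Hence $d(w,v)-d(z,v)\ge x/2>H/(2m)$, while its payment is at most $H$. So $S_w$ contributes at least $f_w/(4m)=2f_w/\lambda$ more to $\ell(z)$ than to $\ell(w)$.

A demand $v$ that contributes less to $\ell(z)$ than to $\ell(w)$ satisfies
$$x-d(v,c)\le d(w,v)<d(z,v)\le d(v,c)+x/4.$$
Thus $d(v,c)>3x/8$ and $d(z,v)<2d(v,c)$. Its shortfall is the value of its coins with $d(w,v)<\sigma\le\min\{a_v,d(z,v)\}$, and these coins are 2-remote. Consequently,
$$f_z\ge\ell(z)\ge f_w+2f_w/\lambda-R_w(2)\ge(1+1/\lambda)f_w.\qquad\square$$

## 5 Facility Cost in Adversarial Order

**Lemma 11.** *For every $m\ge256$,*
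$$\mathrm{Fac}\le\frac{\ln(2n)}{\ln(m/2)}\,\mathrm{Fac}^*+O(m\log m)\,\mathrm{Opt}.$$

*Proof.* Subsidized facilities and $\lambda$-remote coins account for $O(m)\mathrm{Opt}$. It remains to bound, for each center $c$, the local coins spent on long and short facilities anchored at $c$.

*Long facilities.* A local coin spent on $w$ has $d(v,c)<\sigma\le a_v\le H_w$. Since $\ell(c)\le f_c$, these coins have value at most $\min\{f_c,nH_w\}$. By (3) and (4), at most $1+\ln(2n)/\ln(m/2)$ of the long facilities have $H_w>f_c/n$. The terms $nH_w$ of the others decrease geometrically and sum to at most $2f_c$.

*Short facilities.* Let $g(r)$ be the least cost of a point within distance $r$ of $c$. This function is non-increasing and takes values in $[0,f_c]$. Let $r$ be an integer power of 2 such that some short facility has $r/2<x_w\le r$. Lemma 10 gives $g(r/32)\ge(1+1/\lambda)g(r)$, that is,
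$$g(r/32)\le(\lambda+1)[g(r/32)-g(r)].$$

Let $z$ attain $g(r/32)$. A local coin spent on any short facility with $r/2<x_w\le r$ has $d(v,c)<x_w/8$. Therefore $r/4<\sigma<mr$ and $d(v,z)\le\sigma/\lambda+r/32\le\sigma/4$. By Lemma 7, all such coins together have value at most
$$\int_{r/4}^{mr}\frac{4f_z}{\sigma}\,d\sigma=4\ln(4m)\,g(r/32)\le4(\lambda+1)\ln(4m)\,[g(r/32)-g(r)].$$
The sum over $r$ telescopes to at most $20(\lambda+1)\ln(4m)f_c$. Summing over the centers proves the lemma. □

For large $n$, choose $m=\ln n/(\ln\ln n)^3$. Then $\mathrm{Fac}\le(1+o(1))\frac{\ln n}{\ln\ln n}\mathrm{Opt}$. Together with Lemmas 4, 5, and 6, this proves Theorem 2.

## 6 Facility Cost in Random Order

Assume that the costs are uniform, and scale them to 1. By Lemma 11, we may assume that the number $n$ of demands is large. We use the classification of Section 4 with $m=256$. There are $O(\mathrm{Opt})$ subsidized facilities, and Lemma 10 with $z=c$ rules out short ones. It remains to count the long facilities.

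Let $L=6\ln n$. A *ring* is a set $B(c,r)$ or $B(c,r)\setminus B(c,r')$ with $c\in F^*$. There are at most $n^3$ non-empty rings, and they do not depend on the arrival order. The order is *regular* if, for every ring $A$ and every $t$,
$$\frac{t|A|}{2n}-L\le N_t(A)\le\frac{2t|A|}{n}+L.\tag{5}$$
By [5, Theorem 4], exponential moments for sampling without replacement are at most those for sampling with replacement. Hence $\mathbb E\,e^{\theta N_t(A)}\le\exp((e^\theta-1)t|A|/n)$. Taking $\theta=\pm1$ shows that each inequality in (5) fails with probability at most $e^{-L}$.

So the order is irregular with probability at most $1/n$. Since at most $n$ facilities open, irregular orders add at most $1\le\mathrm{Opt}$ to $\mathbb E[\mathrm{Fac}]$. From now on we consider only regular orders, and count irregular ones as zero in all expectations.

A long facility is *deep* if $H_w\le L^{-4}$ and it is not the last long facility of its anchor. By (3) and (4), each center anchors $O(\log\log n)$ long facilities that are not deep. An *epoch* is a set of rounds of the form $2^{j-1}<t\le2^j$.

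**Lemma 12.** *Let a deep facility $w$ open in round $t$. Let $B=B(c,H/4)$, and let $F_0$ be the configuration at the start of the epoch containing $t$. Then:*

*(a) $\frac1{2H}\le|S_w|\le N_t(B)\le\frac4H$.*

*(b) $x>0$ and $|B|\ge\frac1{4x}$.*

*(c) Both $c$ and $w$ are within distance $41H$ of $F_0$.*

*Proof.* The demands of $S_w\subseteq B$ pay at least $1/2$ in total and at most $H$ each. Together with Lemma 7, this gives (a).

The next long facility $w'$ anchored at $c$ has $0<H_{w'}\le2x\le H$. So $S_{w'}\subseteq B$ and $|S_{w'}|\ge1/(2H_{w'})\ge1/(4x)$, which gives (b).

By (a), $N_t(B)\ge L^4/2\ge2L$. Hence (5) implies $t|B|/n\ge1/(8H)$. At least $t/2$ rounds precede the epoch, and by (5) they contain at least $1/(32H)-L\ge1/(40H)$ demands of $B$. Under $F_0$, each of these adds at least $d(F_0,c)-H/2$ to $p(c)\le1$. Thus $d(F_0,c)\le40.5H$, and (c) follows from $x\le H/256$. □

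**Corollary 1.** *In one epoch, a demand pays at most $41\eta$ in total for deep facilities of height at most $\eta$.*

*Proof.* By Lemma 12(c), every coin that $v$ spends on such a facility $w$ satisfies $d(F_0,v)-41\eta\le d(w,v)<\sigma\le d(F_0,v)$. □

By Lemma 12(b), a deep facility has $256\le H/x\le n$. For $\mu=256,256^2,256^4,\dots$, let *class $\mu$* consist of the deep facilities with $\mu\le H/x<\mu^2$. Only the first $O(\log\log n)$ classes can be non-empty.

**Lemma 13.** *The expected size of each class is $O(\mathrm{Opt})$, with a constant independent of $\mu$.*

*Proof.* The *scale* of a facility of class $\mu$ is the largest integer power $s$ of $\sqrt\mu$ with $s\le H$. Thus
$$s\le H<s\sqrt\mu,\qquad s\mu^{-2}<x<s/16.$$
By (3), two facilities of the class with the same scale $s$ have anchors more than $s/2$ apart.

Call $w$ *crowded* if some center is at a distance in $(s\mu^{-3},s\mu^5]$ from its anchor. Apply Lemma 8 with $a=s\mu^{-3}/2$ and $b=s\mu^5$. Each member of $X$ is within distance $a$ of the anchor of at most one facility of scale $s$. So there are at most $2[\kappa(s\mu^{-4})-\kappa(s\mu^6)]$ crowded facilities of scale $s$. The sum over $s$ is at most $40\,\mathrm{Fac}^*$.

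Now let $w$ be a facility of the class that is not crowded, and let $t$ be its opening round. Put
$$A_w=B(c,s\mu^5/2)\setminus B(c,x/4),\qquad J=N_t(A_w).$$
Demands outside $B(c,s\mu^5/2)$ are *far* from $w$. Let $P_w$ be their total payment for $w$.

We have $\ell(w)-\ell(c)\ge0$. A demand of $B(c,x/4)$ contributes at most 0 to this difference, and at most $-x/2$ if it belongs to $S_w$. At least $1/(2H)-J$ members of $S_w$ lie in $B(c,x/4)$. A demand of $A_w$ contributes at most $x$, and a far demand contributes at most its payment. Therefore
$$P_w\ge\frac x2\Big(\frac1{2H}-J\Big)-xJ.$$
It follows that $J\ge1/(12H)$ or $P_w\ge x/(8H)>1/(8\mu^2)$. We count the facilities in these two cases separately.

*Case 1: $J\ge1/(12H)$.* Let $B=B(c,H/4)$. Since $J\ge2L$, (5) gives $t|A_w|/n\ge1/(48H)$. By (5) and Lemma 12(a), $t|B|/n\le2(4/H+L)\le10/H$. Hence, by Lemma 12(b),
$$|A_w|\ge\frac{|B|}{480}\ge\frac1{1920x}.$$

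Let $v\in A_w$, and let $c^*$ be a center nearest to $v$. Then $d(c,c^*)\le2d(v,c)\le s\mu^5$. Since $w$ is not crowded, $d(c,c^*)\le s\mu^{-3}\le x/8$. Consequently,
$$s\mu^{-3}\le x/8\le d_v^*\le s\mu^5.\tag{6}$$
Thus the optimal assignment cost of $A_w$ is $\Omega(1)$.

For a fixed $v$, (6) allows at most 17 scales. For each scale it allows at most one facility, because the anchor must be within distance $s\mu^{-3}$ of $c^*$. So each demand lies in at most 17 of these sets $A_w$, and Case 1 contains $O(\mathrm{Asg}^*)$ facilities.

*Case 2: $P_w>1/(8\mu^2)$.* It suffices to prove that $\mathbb E\sum_wP_w=O(\mu^{-2})\mathrm{Opt}$. A coin $(v,\sigma)$ spent on $w$ by a far demand satisfies
$$\sigma>d(w,v)\ge s\mu^5/2-s/16\ge H\mu^4.\tag{7}$$
By Lemma 12(c), it also satisfies $\sigma\le d(v,c)+41H<2d(v,c)$. It is therefore 2-remote, and Lemma 9 with parameter 2 divides these coins into two kinds.

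Coins of the first kind have $\sigma\le16d_v^*$. By (7), they are spent on facilities of height at most $16d_v^*\mu^{-4}$. By Corollary 1, those of demand $v$ have value $O(d_v^*\mu^{-4})$ in each epoch. If $v$ arrives in round $t_v$, it is present in at most $2+\log(n/t_v)$ epochs. This number has expectation $O(1)$, since $t_v$ is uniform. The first kind thus has expected value $O(\mu^{-4})\mathrm{Asg}^*$.

Coins of the second kind have $2^i<\sigma\le2^{i+1}$ and $v\in B'=B(y,2^i/4)$ for some $i$ and $y\in X_i$. Fix $i$ and $y$ for which such a coin is spent, and let $\tau$ be the last round in which this happens. Lemma 7 gives $1\le N_\tau(B')\le4\cdot2^{-i}$. Using both sides of (5), we obtain for $t\le\tau$
$$N_t(B')\le\frac{4t}{\tau}\,(4\cdot2^{-i}+L)+L.$$
Sum this over $t=\min\{2^j,\tau\}$ for $0\le j\le\lceil\log\tau\rceil$. It follows that only $O(2^{-i}+L^2)$ pairs of a demand and an epoch are involved.

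By (7), the definition of deep facilities, and Corollary 1, each pair accounts for a value of at most $41\min\{2^{i+1}\mu^{-4},L^{-4}\}$. Since $2^i\le4$, the total for $i$ and $y$ is
$$O\big(\mu^{-4}+L^2\min\{\mu^{-4},L^{-4}\}\big)=O(\mu^{-2}),$$
where we bound the minimum by the geometric mean. As $\sum_i|X_i|=O(\mathrm{Fac}^*)$, the second kind has value $O(\mu^{-2})\mathrm{Fac}^*$. This completes Case 2. □

Summing over the classes gives $\mathbb E[\mathrm{Fac}]=O(\log\log n)\mathrm{Opt}$. Together with Lemmas 3 and 6, this proves Theorem 1.

## 7 Conclusions

The logarithmic guarantee of SNFL can be improved to $(2+o(1))\frac{\ln n}{\ln\ln n}$ and no further. With non-uniform costs, random order does not even change the leading constant. With uniform costs, it reduces the ratio to $\Theta(\log\log n)$, which still separates SNFL from the constant-competitive algorithms of [6, 7, 8, 11].

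The loss in Theorem 1 is not caused by sampling error. In our construction, every opening after the first is based on an almost exact picture of the demand distribution. The loss comes from the greedy choice of location, which lets a small set of distant points displace many facilities.

The construction uses large sets of equidistant points. It remains open whether SNFL is constant-competitive in random order for uniform costs in Euclidean spaces of fixed dimension. We have also not determined the leading constant in Theorem 1.
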